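\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{mythm}{Theorem}
\newtheorem*{source}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myrem}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A short proof of recovery for QR-based multi-way spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Damle, Minden, and Ying that a column-pivoted QR factorization, followed by a polar factorization, turns a spectral embedding into a basis close to the cluster indicators. The proof consists of one distance comparison and one trace identity, and it uses no singular value estimates or perturbation theory. It also gives a stronger statement. For $n$ nodes and $k$ clusters, the admissible subspace error $\epsilon$ grows from $2^{-k}/\sqrt{n}$ to $1/(2\sqrt{n})$, and the bound on the recovery error drops from $(2+2\sqrt{2})\epsilon k\sqrt{n}+\bigO(\epsilon^2)$ to $2\epsilon\sqrt{kn}$. A few more lines cover the randomized algorithm. Finally, an example shows that our bound cannot be improved by more than a factor of two.
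\end{abstract}

The leading eigenvectors of a graph with pronounced communities span nearly the same subspace as the indicator vectors of those communities. An eigensolver, however, returns a basis of this subspace that need not resemble the indicators. Damle, Minden \& Ying \cite{dmy} proposed a direct remedy: select $k$ nodes by column-pivoted QR, and rotate the basis by the polar factor of their embedded coordinates. Their main theorem says that the rotated basis is close to the indicators in Frobenius norm.

We prove this theorem from the definitions of the two factorizations. The pivots fall in different clusters because any two pivots are far apart, while any two nodes of one cluster are close together. Once that is known, the error bound follows from a single application of the Cauchy--Schwarz inequality.

\section{Background and setup}

Throughout, $[n]$ is partitioned into nonempty clusters $\C_1,\dots,\C_k$, the largest of which has $m\le n$ nodes.

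\begin{mydef}
The \emph{normalized indicator matrix} $W\in\R^{n\times k}$ has entries $W_{ij}=|\C_j|^{-1/2}$ for $i\in\C_j$ and $W_{ij}=0$ otherwise. In particular, $W^TW=I$.
\end{mydef}

The algorithm is given a matrix $V\in\R^{n\times k}$ with $V^TV=I$, in practice a matrix of eigenvectors, and produces an orthogonal matrix $U\in\R^{k\times k}$. Our goal is the following result.

\begin{source}[{Damle, Minden \& Ying \cite[Theorem 1]{dmy}}]
If $n>4$ and $\|WW^T-VV^T\|_2\le\epsilon<2^{-k}/\sqrt{n}$, then the matrix $U$ produced by the deterministic algorithm of subsection~\ref{sec:alg} satisfies
\begin{equation}\label{eq:source}
\|W\widehat{\Pi}-VU\|_F\le(2+2\sqrt{2})\,\epsilon k\sqrt{n}+\bigO(\epsilon^2)
\end{equation}
for some permutation matrix $\widehat{\Pi}$.
\end{source}

Theorem~\ref{thm:main} below contains this statement, and Theorem~\ref{thm:rand} treats its randomized counterpart \cite[Theorem 2]{dmy}.

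\subsection{Related work}

The only earlier proof we know is the one in \cite{dmy}, which rests on three outside results. A bound of Gu \& Eisenstat \cite[Theorem 7.2]{gu} on the smallest singular value of the pivot columns shows that every cluster is represented; this is the origin of the factor $2^{-k}$. A subspace alignment estimate then supplies an auxiliary orthogonal matrix $Z$ with $VZ\approx W$. Lastly, Higham's first-order perturbation bound for the polar factor \cite{higham} compares $U$ with $Z\widehat{\Pi}$. Our proof uses none of the three.

Both of our steps have antecedents. Lemma~\ref{lem:piv} makes rigorous the informal motivation for pivoting given in \cite[Section 2.2]{dmy}, in the manner of the farthest-point argument of Gonzalez \cite{gonzalez}. The lower bound \eqref{eq:far} on the pivot residuals is standard; see Drma\v{c} \& Gugercin \cite[(2.9)]{qdeim}, where it is the easy first step towards a singular value bound. Our observation is that one can stop there, and omit the inversion of the triangular factor that costs $2^k$. For more general noisy data the same pivoting rule is analyzed by Gillis \& Vavasis \cite{spa}.

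The inequality behind our second step is also known. It is a special case of the bound of Li \& Sun \cite{lisun} for rectangular polar factors, which extends one of R.-C.~Li \cite{li95}. We derive the case we need by a trace computation, related to those showing quadratic growth of the Procrustes objective \cite{av,li26}. Viewing $VU$ as an orthogonalization of selected columns of $VV^T$ comes from quantum chemistry \cite{scdm}, and Teng \& Li \cite{tengli} study in general how a basis normalized by a semidefiniteness condition varies with its subspace. Our contribution here is to compare the selected columns of the two projectors directly, so that the alignment $Z$ is never needed.

\section{Algorithm}

\subsection{Preliminaries}

Let $e_i$ be the $i$th standard basis vector of $\R^n$ and let $v_i\equiv V^Te_i\in\R^k$ be the embedding of node $i$. We measure the subspace error by
\[
E\equiv WW^T-VV^T,\qquad \eta\equiv\max_{i\in[n]}\|Ee_i\|_2 .
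\]
Since $\eta\le\|E\|_2$, a result stated in terms of $\eta$ implies the same result for the spectral norm.

Of the column-pivoted QR factorization (CPQR) we need only the pivoting rule of Businger \& Golub \cite{bg}. It selects the column that is longest after orthogonalization against the earlier pivots.

\begin{mydef}
Given a nonempty set of candidates $\J\subseteq[n]$, the \emph{CPQR pivots} $c_1,\dots,c_k$ are chosen in order, with $c_t$ an index $i\in\J$ that maximizes the Euclidean distance $\dist(v_i,L_t)$ to
\[
L_t\equiv\spn\{v_{c_1},\dots,v_{c_{t-1}}\}.
\]
Here $L_1=\{0\}$, and ties are broken arbitrarily.
\end{mydef}

\begin{mydef}
A \emph{polar factorization} writes a real square matrix as $UH$, with $U$ orthogonal and $H$ symmetric positive semidefinite.
\end{mydef}

\subsection{Algorithm statement}\label{sec:alg}

The deterministic algorithm of \cite{dmy} runs as follows.
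\begin{enumerate}
\item Find the CPQR pivots $\C=(c_1,\dots,c_k)$ among the candidates $\J=[n]$.
\item Form a polar factorization $UH$ of $(V^T)_{:,\C}=[\,v_{c_1}\ \cdots\ v_{c_k}\,]$.
\item Label node $i$ by the position of the entry of $U^Tv_i$ that is largest in magnitude.
\end{enumerate}

The randomized algorithm differs only in its candidates. Given $\gamma>0$ and $\delta\in(0,1)$, it forms $\J$ from $\lceil\gamma k\log(k/\delta)\rceil$ independent draws from the probability distribution $\rho(\{i\})\equiv\|v_i\|_2^2/k$ on $[n]$. The recovery theorems concern the matrix $U$ from step 2.

\subsection{Analysis}

We first locate the pivots, with one lemma for each algorithm. The complete proof in the deterministic case consists of Lemma~\ref{lem:piv} and Theorem~\ref{thm:main}.

\begin{mylem}\label{lem:piv}
If $\eta<1/(2\sqrt{n})$ and $\J=[n]$, then each cluster contains exactly one pivot.
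\end{mylem}

\begin{proof}
If $i$ and $j$ lie in the same cluster, then $W^T(e_i-e_j)=0$, and so
\begin{equation}\label{eq:near}
\|v_i-v_j\|_2=\|VV^T(e_i-e_j)\|_2=\|E(e_i-e_j)\|_2\le2\eta .
\end{equation}
At step $t\le k$ we have $\dim L_t<k$, so some unit vector $z\in\R^k$ is orthogonal to $L_t$. The unit vector $Vz\in\R^n$ has an entry of magnitude at least $1/\sqrt{n}$. Hence
\begin{equation}\label{eq:far}
\dist(v_i,L_t)\ge|v_i^Tz|\ge1/\sqrt{n}\qquad\text{for some } i\in[n].
\end{equation}
By the pivoting rule, $v_{c_t}$ is then farther than $2\eta$ from $L_t$, and thus from each of $v_{c_1},\dots,v_{c_{t-1}}$. By \eqref{eq:near}, the $k$ pivots lie in $k$ different clusters.
\end{proof}

\begin{mylem}\label{lem:piv_rand}
Suppose that $\eta<1/(4\sqrt{n})$ or $k=1$. If $\J$ meets every cluster, then each cluster contains exactly one pivot.
\end{mylem}

\begin{proof}
For $k=1$ there is nothing to prove. Otherwise, note that \eqref{eq:near} and \eqref{eq:far} hold for any $\J$. The node $i$ in \eqref{eq:far} shares its cluster with some $j\in\J$, so
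\[
\dist(v_{c_t},L_t)\ge\dist(v_j,L_t)\ge1/\sqrt{n}-2\eta>2\eta .
\]
As before, \eqref{eq:near} places the pivots in different clusters.
\end{proof}

With one pivot in each cluster, the pivot columns of $E$ control the entire error.

\begin{mythm}\label{thm:main}
If $\eta<1/(2\sqrt{n})$, then the matrix $U$ produced by the deterministic algorithm satisfies
\begin{equation}\label{eq:main}
\|W\widehat{\Pi}-VU\|_F\le2\eta\sqrt{km}
\end{equation}
for some permutation matrix $\widehat{\Pi}$.
\end{mythm}

\begin{proof}
By Lemma~\ref{lem:piv} we may renumber the clusters so that $c_t\in\C_t$ for all $t$. This replaces $W$ by some $W\widehat{\Pi}$ and leaves $E$ unchanged. The matrix $D\equiv(W^T)_{:,\C}$ is now diagonal, with $D_{tt}=|\C_t|^{-1/2}\ge1/\sqrt{m}$. Put $X\equiv VU$ and $\Delta\equiv W-X$. Since $(V^T)_{:,\C}=UH$,
\[
E_{:,\C}=WD-XH .
\]
Because $W^TW=X^TX=I$, the matrices $\Delta^TW=I-X^TW$ and $-\Delta^TX=I-W^TX$ both have symmetric part $\frac12\Delta^T\Delta$. Only the symmetric part contributes to a trace against the symmetric matrices $D$ and $H$, so
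\[
\tr\left(\Delta^TE_{:,\C}\right)
=\tfrac12\tr\left(\Delta^T\Delta\,(D+H)\right)
\ge\frac{\|\Delta\|_F^2}{2\sqrt{m}},
\]
where the inequality holds because $D+H\succeq I/\sqrt{m}$. By Cauchy--Schwarz, the left-hand side is at most $\|\Delta\|_F\|E_{:,\C}\|_F\le\|\Delta\|_F\,\eta\sqrt{k}$. Therefore $\|\Delta\|_F\le2\eta\sqrt{km}$.
\end{proof}

\begin{mythm}\label{thm:rand}
Suppose that $\eta<1/(4\sqrt{n})$ or $k=1$, and that $\rho(\C_j)\ge1/(\gamma k)$ for every $j$. With probability at least $1-\delta$, the matrix $U$ produced by the randomized algorithm satisfies \eqref{eq:main} for some permutation matrix $\widehat{\Pi}$.
\end{mythm}

\begin{proof}
The probability that $s\ge\gamma k\log(k/\delta)$ draws miss some cluster is at most $ke^{-s/(\gamma k)}\le\delta$. If none is missed, Lemma~\ref{lem:piv_rand} gives one pivot per cluster, which is all that the preceding proof requires.
\end{proof}

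\subsection{Connections to the original statements}

Under the hypotheses of \cite[Theorem 1]{dmy} we have $\eta\le\epsilon<2^{-k}/\sqrt{n}\le1/(2\sqrt{n})$. Theorem~\ref{thm:main} therefore applies and gives
\[
\|W\widehat{\Pi}-VU\|_F\le2\epsilon\sqrt{kn}\le(2+2\sqrt{2})\,\epsilon k\sqrt{n}.
\]
This is \eqref{eq:source}, without the remainder term and without the restriction $n>4$. Since $2^{-k}\le1/4$ for $k\ge2$, Theorem~\ref{thm:rand} yields \cite[Theorem 2]{dmy} in the same way, once its sampling hypothesis is normalized as follows.

\begin{myrem}
The arXiv version of \cite{dmy} prints $\rho$ without the square, which is needed for total mass one. It also imposes the lower bound $1/(\gamma k)$ on $\sum_{i\in\C_j}\|v_i\|_2^2=k\rho(\C_j)$, whereas the proof of its Lemma~2 uses this bound for $\rho(\C_j)$, as we do. The printed condition cannot be the intended one: with $V=W$, $k=4$, $\gamma=1/4$, and $\delta=1/2$, it allows three draws for four clusters.
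\end{myrem}

\begin{myrem}
For the deterministic algorithm, \eqref{eq:source} needs no smallness assumption at all. If $\eta\ge1/(2\sqrt{n})$, then trivially $\|W-VU\|_F\le2\sqrt{k}\le4\eta\sqrt{kn}$. Together with Theorem~\ref{thm:main}, this gives the bound $4\eta\sqrt{kn}$ for every $V$, and $4<2+2\sqrt{2}$.
\end{myrem}

\section{An example}

The following example, which is not needed for the proofs, shows that the factor $\sqrt{m}$ in \eqref{eq:main} belongs to the algorithm. Take two clusters of size $m\ge3$ and nodes $a\in\C_1$ and $b\in\C_2$. Let $f_i$ be the unit vector in the direction of $(I-WW^T)e_i$. Its entries are $\sqrt{(m-1)/m}$ at $i$, $-1/\sqrt{m(m-1)}$ on the rest of the cluster of $i$, and zero elsewhere. For $0<\epsilon<1$ set
\[
F\equiv[\,-f_b\ \ f_a\,],\qquad \tau\equiv\sqrt{1-\epsilon^2},\qquad V\equiv\tau W+\epsilon F .
\]
The columns of $[\,W\ F\,]$ are orthonormal, so $V^TV=I$ and $E^2=\epsilon^2(WW^T+FF^T)$. Their span contains $e_a$, and hence $\eta=\|E\|_2=\epsilon$.

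The vectors
\[
v_a=\frac{1}{\sqrt{m}}\begin{bmatrix}\tau\\ \epsilon\sqrt{m-1}\end{bmatrix},\qquad
v_b=\frac{1}{\sqrt{m}}\begin{bmatrix}-\epsilon\sqrt{m-1}\\ \tau\end{bmatrix}
\]
are orthogonal, of equal length, and longer than every other $v_i$. The pivots are therefore $a$ and $b$, and their order only permutes the columns of $U$. In the order $(a,b)$, the matrix $U$ is the rotation by $\theta=\arctan(\epsilon\sqrt{m-1}/\tau)$. Since $W^TV=\tau I$, for fixed $m$ and $\epsilon\to0$ we get
\[
\|W-VU\|_F^2=4-4\tau\cos\theta=2m\epsilon^2+\bigO(\epsilon^4),
\]
while exchanging the columns of $W$ gives squared error $4$. The error under the best permutation is thus asymptotic to $\eta\sqrt{km}$, which is half of the bound \eqref{eq:main}.

\section{Discussion and conclusion}

The recovery theorem of Damle, Minden \& Ying needs only one fact about each factorization: the CPQR pivots of $V^T$ are at least $1/\sqrt{n}$ apart, and the factor $H$ is positive semidefinite. The conditioning of the pivot columns never enters, which is why the exponential dependence on $k$ disappears.

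The argument also sees $E$ only through the norms of its individual columns. This is in line with the suggestion in \cite[Section 2.4]{dmy} that row-wise eigenvector estimates should lead to stronger guarantees. We have not estimated $\eta$ for random graphs, and we make no claim about exact recovery near the information theoretic threshold of the stochastic block model.

\end{document}
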